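# Global solution to sensor network localization beyond convex relaxation: Coalitional equilibria and a linearly convergent distributed algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a range-limited network of anchors and sensors whose graph is generically globally rigid. Xu et al. modeled its localization as a potential game. Their algorithms converge to a stationary point, which is the true configuration only if it passes a final test. We remove the test, using a weighted condition number $\kappa$ that is finite for every such network. For bounded degree in dimension $n$, the true configuration is the only profile that no coalition of $O(\kappa^n)$ sensors can improve, and this order is optimal. A deterministic distributed algorithm with communication radius $O(\kappa\log\kappa)$ halves a bound on all position errors at every iteration. Its cost per sensor and iteration does not depend on the size of the network. It localizes in polynomial time arbitrarily large networks on which the semidefinite relaxation is inexact. Unless NP = RP, no algorithm is polynomial in both $\kappa$ and the network size.

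## I. Introduction

In sensor network localization (SNL), the positions of some nodes, the anchors, are known, and distances are measured between nodes within radio range. The task is to recover the positions of the remaining nodes, which we call sensors. Generic global rigidity is the standard condition under which the answer is unique [2].

### A. Motivations and Challenges

Xu et al. [1] treat SNL under this condition as a non-convex potential game. They characterize the solution as a stationary point of a complementary function that also satisfies a duality relation. They then give a centralized algorithm with an $O(1/\sqrt k)$ bound on a duality gap, and a convergent distributed algorithm.

The duality relation has to be tested after convergence, and the test can fail. Moreover, at the solution's dual variable $\sigma=0$, the gap depends only on the dual iterates, so it does not bound the position error. We ask what can be guaranteed in advance under global rigidity, and at what cost.

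### B. Contributions

We attach a condition number $\kappa(w)$ to every choice $w$ of node weights. The statements below assume bounded degree.

1. A profile is the true configuration if and only if no coalition of $O(\kappa^n)$ sensors can improve it (Theorem 1). The order $\kappa^n$ is optimal (Theorem 3(ii)).
2. A distributed algorithm converges to the true positions at the rate $2^{-k}$, with certified error bounds and no final test (Theorem 2). It tolerates bounded noise. It does not use $w$, so it benefits from the best weights.
3. Networks with bounded $\kappa(w)$ include all trilateration networks and all networks built in uniformly well-conditioned stages (Proposition 1). They also include arbitrarily large networks with four anchors on which semidefinite programming (SDP) and canonical duality are inexact (Theorem 3(i)).
4. The local computation is exponential in a power of $\kappa$. It cannot be made polynomial unless NP = RP (Theorem 3(iii)).

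### C. Related work

**Game-based approaches to SNL.** The game of [1] is studied with noisy data in [3]. Our equilibrium notion is known as $k$-optimality in distributed constraint optimization [4].

**Handling non-convexity in SNL.** The SDP relaxation is exact precisely when the realization is unique in every higher dimension [5]. Localization of unit disk graphs is NP-hard [6]. Theorem 3(iii) adds genericity, global rigidity and polynomial conditioning to this hardness result. For the complete graph without anchors, lifting the dimension removes spurious minima [7], [8], and one extra dimension suffices [9]. We know of no earlier polynomial bound that covers all globally rigid networks of bounded degree and condition number.

**Distributed implementation of SNL.** Trilateration, sequential methods and barycentric methods have global guarantees for graphs of special structure [2], [10], [11]. Our algorithm is a form of interval constraint propagation [12].

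The proofs borrow several ideas. Theorem 1 uses shifted grids [13] and the principle that local search solves stable instances exactly [14]. Theorem 2 uses an energy decay argument of Saint-Venant type [15]. For nonlinear programs on graphs, such decay is known near a regular solution [16]. Here it is needed globally and with unknown weights.

### D. Outline

Sections II and III give the preliminaries and the problem. Section IV characterizes the solution, and Section V computes it. Section VI gives examples and lower bounds, and Section VII concludes.

## II. Preliminaries

**Notation.** The dimension is $n\in\{2,3\}$, and $\|\cdot\|$ is the Euclidean norm. Let $\psi(t)=t(2+t)$ for $t\ge0$. This function is increasing and convex, and $\psi(\lambda t)\le\lambda^2\psi(t)$ for $\lambda\ge1$.

**Graph Theory.** Positions are *generic* if their coordinates are algebraically independent over $\mathbb Q$. A framework is *globally rigid* if its edge lengths determine it up to an isometry of $\mathbb R^n$. We use three facts.

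- A generic rigid framework is infinitesimally rigid [17].
- If one generic framework of a graph is globally rigid, then all are [18].
- A graph on at least four vertices is generically globally rigid in the plane if and only if it is 3-connected and stays rigid after the deletion of any edge [19].

**Complexity Theory.** The feasibility of $p$ inequalities of degree at most two in $d$ real unknowns can be decided with $(2p)^{O(d)}$ arithmetic operations and comparisons. For rational data, the bit cost has an additional factor polynomial in the bit length [20].

An instance of *planar monotone 1-in-3 SAT* is a set of triples of Boolean variables with a planar incidence graph. A solution makes exactly one variable in each triple true. SAT reduces to this problem with the number of solutions preserved [21]. Hence a polynomial algorithm that finds the solution whenever it is unique implies NP = RP [22].

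## III. Problem formulation

### A. Sensor network localization problem

There are $N$ sensors with true positions $x^\star=(x_i^\star)$. A *link* joins a sensor to every other node within distance $1$. Let $\mathcal E$ be the set of links, $d_{ij}\le1$ their lengths, and $\Delta$ the largest number of links at a sensor. The graph $\mathcal G$ consists of the links and all pairs of anchors.

A *profile* $x\in\mathbb R^{nN}$ assigns a position to each sensor. Anchors always keep their true positions. Put
$$r_{ij}(x)=\|x_i-x_j\|^2-d_{ij}^2,\qquad \varphi_i(x)=\psi(\|x_i-x_i^\star\|)^2 .$$

**Assumption 1.** The graph $\mathcal G$ is generically globally rigid, the positions are generic, and there are at least $n+1$ anchors.

This is the assumption of [1], with its implicit parts written out. It implies that $x^\star$ is the only zero of $r$ and that the Jacobian of $r$ at $x^\star$ is injective.

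The sensors in a cube of side $1/2$ are pairwise linked. Therefore
$$\text{a cube of side }L\text{ contains at most }(\Delta+1)\lceil 2L\rceil^n\text{ sensors.}\tag{1}$$

### B. Potential game formulation

Give each node, including each anchor, a weight $w_i>0$. Define
$$w_{ij}=\max\{w_i,w_j\},\qquad W=\frac{\max_i w_i}{\min_i w_i},\qquad \Phi_w(x)=\sum_{(i,j)\in\mathcal E}w_{ij}\,r_{ij}(x)^2 .$$
The cost of a set $S$ of sensors is the part of this sum over links that meet $S$. When only $S$ moves, its cost and $\Phi_w$ change by the same amount. Unit weights $w=\mathbf 1$ give the payoffs and the potential $\Phi$ of [1].

**Definition 1.** A profile is an *$m$-equilibrium* if no connected set of at most $m$ sensors can strictly lower its cost by a joint move.

The 1-equilibria are the Nash equilibria (NE). We reserve the term *global NE* for $x^\star$.

**Definition 2.** The *condition number* for the weights $w$ is
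$$\kappa(w)=\sup_{x\ne x^\star}\frac{\sum_i w_i\varphi_i(x)}{\Phi_w(x)} .$$

For example, $\|x-x^\star\|\le\frac12\sqrt{\kappa(\mathbf 1)}\,\|r(x)\|$, so $\kappa(\mathbf 1)$ controls the amplification of range errors. The following lemma is proved in Appendix A.

**Lemma 1.** Consider any finite system of links in which each sensor has a path to an anchor. Suppose that the zero set $Z$ of $r$ is finite and nonempty, and that the Jacobian of $r$ is injective on $Z$. Then there is $C$ such that, for all $x$,
$$\min_{z\in Z}\sum_i\psi(\|x_i-z_i\|)^2\le C\,\Phi(x).$$
In particular, Assumption 1 implies $\kappa(w)<\infty$ for all $w$.

**Problem 1.** (i) For which $m$ is $x^\star$ the only $m$-equilibrium? (ii) How can $x^\star$ be computed from local information at a guaranteed rate?

## IV. Derivation of global Nash equilibrium

### A. Dealing with non-convexity

We compare a profile with the profiles obtained by resetting some sensors to their true positions. The only links that can become worse are those with exactly one end reset. The next lemma bounds their cost.

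**Lemma 2.** For a link $(i,j)$ and a profile $x$, let $\tilde r=\|x_i^\star-x_j\|^2-d_{ij}^2$. Then $\tilde r^2\le\varphi_j$ and $\tilde r^2\le8(\varphi_i+r_{ij}^2)$. Consequently,
$$w_{ij}\tilde r^2\le 8\,(w_i\varphi_i+w_j\varphi_j+w_{ij}r_{ij}^2).\tag{2}$$

**Theorem 1.** Under Assumption 1, let $\kappa\ge\max\{1,\kappa(w)\}$ and
$$m=(\Delta+1)\lceil128\Delta\kappa\rceil^n .$$
A profile is an $m$-equilibrium of the game with weights $w$ if and only if it equals $x^\star$.

Both proofs are in Appendix B. The theorem also holds with any strategy sets that contain the true positions.

### B. Size of the condition number

With unit weights, a bounded condition number requires anchors throughout the network. Decaying weights remove this requirement.

Partition the sensors into *stages* $V_1,\dots,V_T$. The network of stage $t$ has the sensors $V_t$, treats earlier stages as anchors, and ignores later stages.

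**Proposition 1.** Suppose that every stage has unit-weight condition number at most $\kappa_0$. Then there are weights with
$$\kappa(w)\le16\kappa_0,\qquad \log W=T\log(1+16\Delta\kappa_0).$$
If each stage is a single sensor, the same weights give $\kappa(w)\le1$.

The proof is in Appendix C. In a trilateration network, each sensor has $n+1$ neighbors among the anchors and earlier sensors. Every generic network of this kind thus has $\kappa(w)\le1$ for suitable $w$, and its geometry affects only $\log W$.

## V. Distributed implementation

### A. Distributed algorithm design

We allow measurements with $|\hat d_{ij}^2-d_{ij}^2|\le\delta$. The setting of [1] is $\delta=0$. Sensor $i$ starts with any closed axis-parallel box $X_i[0]\ni x_i^\star$ of diameter at most $D$.

Let $B_t(i)$ be the set of sensors reachable from $i$ by at most $t$ sensor-to-sensor links. The *local system* of $i$ at iteration $k$ has unknowns $y_j\in X_j[k]$ for $j\in B_\rho(i)$. It imposes
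$$\big|\,\|y_j-y_l\|^2-\hat d_{jl}^2\,\big|\le\delta\tag{3}$$
on every link inside $B_\rho(i)$ and every link from $B_\rho(i)$ to an anchor.

**Algorithm 1.** For $k=0,1,\dots$, each sensor $i$ performs the following steps.

1. Collect the boxes $X_j[k]$ for $j\in B_\rho(i)$.
2. For each coordinate, cut the corresponding side of $X_i[k]$ into eight equal closed intervals. Keep an interval if the local system has a solution with that coordinate of $y_i$ in it.
3. Let each side of $X_i[k+1]$ be the convex hull of its kept intervals.

### B. Interpretation of the algorithm

Sensor $i$ discards positions that the coalition $B_\rho(i)$ cannot reconcile with its measurements. The coalition need not be rigid or contain an anchor. The proof shows that, in the weighted sense, uncertainty at its boundary has exponentially small influence on its center.

### C. Algorithm analysis

Fix $\kappa\ge1$ and put $K=8\Delta\kappa$. Choose an even $\rho\ge2$ such that
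$$(1+1/K)^{\rho/2}\ge8000\,b,\qquad b=(\Delta+1)(4\rho)^n.\tag{4}$$
The least such $\rho$ is $O(K\log K)$. By (1), $|B_\rho(i)|\le b$.

**Theorem 2.** Under Assumption 1, $x_i^\star\in X_i[k]$ for all $i$ and $k$. For every $w$ with $\kappa(w)\le\kappa$,
$$\operatorname{diam}X_i[k]\le\sqrt W\left(2^{-k}\psi(D)+44\sqrt{Kb}\;\delta\right).\tag{5}$$
An iteration takes $\rho$ communication rounds and $2^{O(b\log b)}$ operations per sensor.

**Proof.** The true positions solve every local system, so $x_i^\star\in X_i[k]$ by induction. A sensor performs $8n$ feasibility tests, each with at most $nb$ unknowns and $O(\Delta b)$ inequalities. This gives the cost.

Let $\bar w$ be the largest weight, and set
$$U[k]=\max_j\sqrt{w_j}\,\psi(\operatorname{diam}X_j[k]),\qquad c=4Kb\,\bar w\,\delta^2 .$$

*Step 1: decay inside a coalition.* Let $y$ solve the local system of $i$. Its links satisfy $|r_{jl}(y)|\le2\delta$. Define
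$$A_t=\sum_{j\in B_t(i)}w_j\varphi_j(y),\qquad 0\le t\le\rho .$$
For $1\le t<\rho$, let $z$ equal $y$ on $B_t(i)$ and $x^\star$ elsewhere. Only links that meet $B_t(i)$ contribute to $\Phi_w(z)$, and there are at most $\Delta b$ of them.

A link inside $B_t(i)$, or from $B_t(i)$ to an anchor, contributes at most $4\bar w\delta^2$. Any other such link joins a sensor $j$ at hop distance $t$ to a sensor $l$ at hop distance $t+1$. By (2), it contributes at most
$$8\big(w_j\varphi_j(y)+w_l\varphi_l(y)+4\bar w\delta^2\big).$$
Hence $\Phi_w(z)\le8\Delta(A_{t+1}-A_{t-1})+32\Delta b\,\bar w\delta^2$. Applying Definition 2 to $z$ gives
$$A_{t-1}\le A_t\le\kappa\,\Phi_w(z)\le K(A_{t+1}-A_{t-1})+c .$$
Rearranging,
$$A_{t-1}-c\le(1+1/K)^{-1}(A_{t+1}-c).$$
Use this for $t=1,3,\dots,\rho-1$. Since $y_j$ and $x_j^\star$ both lie in $X_j[k]$, we have $A_\rho\le b\,U[k]^2$. Then (4) gives $A_0\le c+U[k]^2/8000$.

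Let $R$ be the maximum of $\|y_i-x_i^\star\|$ over all solutions of the local system. We have shown that
$$\sqrt{w_i}\,\psi(R)\le\sqrt c+U[k]/88.\tag{6}$$

*Step 2: contraction.* Let $d=\operatorname{diam}X_i[k]$. Each kept interval contains a point within $R$ of the true coordinate. Each new side therefore has length at most $2R$ plus a quarter of the old length. Thus
$$\operatorname{diam}X_i[k+1]\le d/4+2\sqrt n\,R\le d/4+4R .$$
By convexity,
$$\psi(d/4+4R)\le\tfrac14\psi(d)+\tfrac34\psi(16R/3)\le\tfrac14\psi(d)+22\,\psi(R).$$
Together with (6), this gives $U[k+1]\le\frac12U[k]+22\sqrt c$. Hence
$$U[k]\le2^{-k}\sqrt{\bar w}\,\psi(D)+44\sqrt c .$$
Dividing by $2\sqrt{w_i}$ and using $\psi(t)\ge2t$ proves (5). $\square$

For exact data and fixed $\Delta$ and $\kappa$, accuracy $\varepsilon$ therefore costs $O\big(N\log(W\psi(D)/\varepsilon)\big)$ operations in total. If $\kappa(\mathbf 1)\le\kappa$, we may take $W=1$. Then neither the number of iterations nor the noise term depends on $N$.

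**Remark 1.** Knowledge of $\kappa$ is not needed. The boxes are valid and nested for every radius, and a larger radius only adds constraints. Any schedule $\rho_k\to\infty$ thus gives (5), with $k$ counted from the iteration after which the radius stays above a solution of (4). For $\delta=0$, this yields linear convergence on every network satisfying Assumption 1.

**Remark 2.** The proof uses only that $x^\star$ satisfies (3) and that (3) implies $|r_{jl}|\le2\delta$. For $0<\delta\le1$, both remain true when the exact squared ranges and anchor positions are rounded to within $\delta/10$. Each iteration adds three bits to the endpoints of the boxes. For fixed $\Delta$ and $\kappa$, the bit cost is thus polynomial in the input size, $\log W$ and $\log(1/\varepsilon)$.

## VI. Examples and lower bounds

In place of simulations, we give three constructions. The complementary function of [1] is
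$$\Gamma(x,\sigma)=\sigma^{\mathrm T}r(x)-\|\sigma\|^2/4 .$$
Both dual domains used there contain $0$ and consist of vectors $\sigma$ for which $\sigma^{\mathrm T}r$ is convex.

**Theorem 3.** There are constants $C,\varepsilon_0>0$ for which the following hold. All networks below satisfy Assumption 1 and have $\Delta\le C$.

(i) There are arbitrarily large networks in the plane with four anchors and weights such that $\kappa(w)\le C$ and $\log W\le CN$, whose SDP relaxation has a solution $\bar x$ that misplaces all but at most two sensors. For every $x$ on the segment from $x^\star$ to $\bar x$, the point $(x,0)$ is stationary for $\Gamma$ on both dual domains.

(ii) For $n\in\{2,3\}$ and every integer $s\ge2$, there is a network with $N\ge s^n$ and $\kappa(\mathbf 1)\le Cs$ that has a profile $x^\circ\ne x^\star$ which is a unit-weight $m$-equilibrium for every $m<N/2$.

(iii) Unless NP = RP, no algorithm locates every sensor of every such network in the plane to within $\varepsilon_0$ in time polynomial in $N$ and $\kappa(\mathbf 1)$. This holds even if it may request the ranges and anchor positions to any number of digits.

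The proofs are in Appendices D and E. Algorithm 1 solves the networks of (i) in polynomial time, whereas the algorithms of [1] have false fixed points on them. Part (ii) shows that the exponent in Theorem 1 is optimal. It also shows that Assumption 1 does not make the NE unique, contrary to [1, Proposition 1(ii)].

## VII. Concluding Remarks

Under generic global rigidity, a weighted condition number bounds both the coalition size that identifies the solution and the radius that suffices to compute it. The guarantee complements that of SDP, since we do not claim that SDP-exact networks have small $\kappa$. The local computation is too expensive for direct practical use, and the optimal exponent in its dependence on $\kappa$ remains open.

## Appendix A: Proof of Lemma 1

Near $z\in Z$, injectivity of the Jacobian gives $\Phi(x)\ge c\|x-z\|^2$ for some $c>0$, while the left side is $O(\|x-z\|^2)$.

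The quartic part of $\Phi$ is the sum of $\|x_i-x_j\|^4$ over sensor links and of $\|x_i\|^4$ over anchor links. It is positive for $x\ne0$, because each sensor has a path to an anchor. So both sides have order $\|x\|^4$ for large $x$.

On the remaining compact set, $\Phi$ is positive. Finally, $\kappa(w)\le W\kappa(\mathbf 1)$. $\square$

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Expanding the square and using $d_{ij}\le1$ gives $|\tilde r|\le\psi(\|x_j-x_j^\star\|)$.

Next let $t=\|x_i-x_i^\star\|$ and $r=r_{ij}(x)$. Since $\|x_i-x_j\|\le1+\sqrt{|r|}$,
$$|\tilde r|\le|r|+2t\big(1+\sqrt{|r|}\big)+t^2\le2|r|+2\psi(t).$$
Squaring gives the second bound. For (2), use the first bound if $w_j\ge w_i$ and the second otherwise. $\square$

*Theorem 1.* The profile $x^\star$ has zero cost, so it is an $m$-equilibrium. Let $x\ne x^\star$, so that $\Phi_w(x)>0$.

Place a uniformly shifted grid of side $L=64\Delta\kappa$ over the true positions. A link between two sensors is *cut* if its ends lie in different cells. This has probability at most $\|x_i^\star-x_j^\star\|_1/L\le2/L$.

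Partition the sensors of each cell into connected components. By (1), each component $S$ has at most $m$ members. Let $x^S$ be $x$ with $S$ reset to its true positions, and consider
$$H=\sum_S\big(\Phi_w(x^S)-\Phi_w(x)\big).$$
An anchor link or an uncut link contributes $-w_{ij}r_{ij}^2$ to $H$. A cut link occurs in two terms. By (2), it contributes at most
$$-w_{ij}r_{ij}^2+16(w_i\varphi_i+w_j\varphi_j)+15\,w_{ij}r_{ij}^2 .$$
Since $\sum_{\mathcal E}(w_i\varphi_i+w_j\varphi_j)\le\Delta\kappa\,\Phi_w(x)$, we obtain
$$\mathbb E H\le\Big(-1+\frac2L(16\Delta\kappa+15)\Big)\Phi_w(x)<0 .$$
So for some shift, some component $S$ strictly lowers its cost. $\square$

## Appendix C: Proof of Proposition 1

Let $\theta=1/(1+16\Delta\kappa_0)$. Give the anchors weight $1$ and the sensors of $V_t$ weight $\theta^t$. For a profile $x$, let $G_t=\sum_{i\in V_t}\varphi_i(x)$, and let $F_t$ be the sum of $r_{ij}(x)^2$ over the links of stage $t$.

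Reset the earlier stages to their true positions. The hypothesis and the second bound of Lemma 2 give
$$G_t\le8\kappa_0F_t+8\kappa_0\Delta\sum_{u<t}G_u .$$
Multiply by $\theta^t$ and sum over $t$. Since $8\kappa_0\Delta\,\theta/(1-\theta)=1/2$,
$$\sum_t\theta^tG_t\le16\kappa_0\sum_t\theta^tF_t .$$
The links of stage $t$ have weight at least $\theta^t$, so $\kappa(w)\le16\kappa_0$. If the stages are single sensors, these links have weight at least $\theta^{t-1}$. Then $\kappa(w)\le16\kappa_0\theta\le1$. $\square$

## Appendix D: Proof of Theorem 3(i) and (ii)

We construct special networks and then perturb them. Below, $c$ and $C$ denote positive constants that do not depend on the size of the network.

**Lemma 3.** Suppose that $\kappa(\mathbf 1)<\infty$, that the anchors affinely span $\mathbb R^n$, and that no sensor is exactly at the radio range from another node. Then every sufficiently small perturbation of the nodes has the same graph and has condition number at most $4\kappa(\mathbf 1)$. If the perturbation is generic, it satisfies Assumption 1.

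*Proof.* The first claim is clear. Move node $i$ by $\eta_i$, and denote the new residual map by $r'$. For any displacement $u$ that vanishes at the anchors,
$$r'_{ij}(x^\star+\eta+u)-r_{ij}(x^\star+u)=2(\eta_i-\eta_j)^{\mathrm T}(u_i-u_j).$$
The vector of these differences has norm $O(\|\eta\|\|u\|)$. On the other hand,
$$\|r(x^\star+u)\|^2\ge\sum_i\psi(\|u_i\|)^2/\kappa(\mathbf 1)\ge4\|u\|^2/\kappa(\mathbf 1).$$
For small $\eta$, therefore, $\|r'(x^\star+\eta+u)\|\ge\frac12\|r(x^\star+u)\|$ for all $u$. This proves the bound. It also shows that the perturbed framework is globally rigid, so [18] gives the last claim. $\square$

**The lattice body.** We use radio range $5/2$. Rescaling to range $1$ changes condition numbers by a bounded factor.

For $v\in\mathbb Z^n$, *block* $v$ is the set of sensors
$$8v+\{y\in\mathbb Z^n:3\le\|y\|_\infty\le4\}.$$
Its *contact sensor* is $p_v=8v+3e_n$. A *body* is the union of the blocks in a rectangular array.

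The unit lattice cubes in the walls of a body are connected through common facets. Two cubes with a common facet form a clique, since $\sqrt6<5/2$. So the links of a body determine it up to an isometry, and all its infinitesimal motions are trivial.

Consider an anchor at $p_v-2.4e_n+u$, where $u\perp e_n$ and $\|u\|\le0.1$. It is linked to $p_v$ and to no other sensor, because every other sensor is at distance at least $\sqrt{2.4^2+0.9^2}>5/2$. No two sensors are at distance exactly $5/2$.

**Part (i).** Let $n=2$ and take the blocks $v\in\{1,\dots,s\}^2$, with $s\ge2$. Put one anchor in each block $v\in\{1,2\}^2$. Use $u=0$ for three of them and $u=0.1e_1$ for the fourth.

The graph consists of two generically globally rigid graphs, the body and the anchor clique, joined by four disjoint edges. It is 3-connected. After the deletion of any edge, two rigid graphs remain joined by at least three disjoint edges, so the result is rigid. By [19], the graph is generically globally rigid.

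Embed the plane in $\mathbb R^3$ and translate the body by $(0,-2.4,2.4)$. All link lengths are preserved. Three anchor links are now parallel to $e_3$ and end at non-collinear points, and the fourth has a nonzero $e_1$ component.

At this position, the derivative of the four lengths with respect to rigid motions of the body is onto. Indeed, the $e_3$ velocities of three non-collinear points can be prescribed freely, and a translation along $e_1$ changes only the fourth length to first order. By the implicit function theorem, every small perturbation of the anchors and contact sensors admits a nearby rigid motion $g$ that preserves the four lengths.

Fix a small generic perturbation of the anchors and the first four blocks, independently of $s$. Extend it to an equally small generic perturbation of the other sensors.

Let $V_1$ consist of the first four blocks. This stage is the network for $s=2$, so its condition number is a finite constant. Add the remaining sensors singly, square by square, so that each is linked to the four corners of an earlier unit square. Before the perturbation there are finitely many such five-point configurations up to translation. Lemma 1 and the estimate in Lemma 3 therefore bound their condition numbers uniformly. Proposition 1 gives $\kappa(w)\le C$ and $\log W\le CN$.

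Write $g(x_i^\star)=(\bar x_i,\zeta_i)\in\mathbb R^2\times\mathbb R$, and put $\zeta=0$ at the anchors. As the projection of a realization in $\mathbb R^3$, the profile $\bar x$ solves the SDP relaxation [5]. The displacement $\bar x_i-x_i^\star$ is a nonzero affine function of $x_i^\star$. No three sensors are collinear, so it vanishes at no more than two.

If $\sigma^{\mathrm T}r$ is convex, then
$$\sigma^{\mathrm T}r(\bar x)=-\sum_{\mathcal E}\sigma_{ij}(\zeta_i-\zeta_j)^2\le0 .$$
By convexity, $\sigma^{\mathrm T}r(x)\le0$ on the whole segment from $x^\star$ to $\bar x$. This is the stationarity condition in $\sigma$ at $\sigma=0$, and $\nabla_x\Gamma(x,0)=0$. $\square$

**Part (ii).** Take the blocks $v\in\{1,\dots,s+1\}^n$. Give each contact sensor $n$ anchors, using a fixed set of affinely independent offsets $u$. Their links confine it to $p_v$ or $p_v-\tau$, where $\tau=4.8e_n$. Let $\Phi^0$ be the potential of this network.

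For $v\in\Lambda=\{1,\dots,s\}^n$, *patch* $v$ consists of the blocks $v+\{0,1\}^n$ and their anchors. In a zero of a patch, all contact sensors make the same choice. Otherwise a squared distance between two of them would change by $4.8(16j+4.8)\ne0$ for an integer $j$.

The contact sensors of a patch affinely span $\mathbb R^n$, and their anchors fix them infinitesimally. So a patch has exactly two zeros, the true one and its translate by $-\tau$. The Jacobian is injective at both.

Given $x$, label each patch *true* or *shifted* according to the zero supplied by Lemma 1. Let $E_v$ be the corresponding left side in that lemma. Let $\partial$ be the set of grid edges of $\Lambda$ whose ends have different labels. Adjacent patches share a sensor, so $E_v+E_{v'}\ge\psi(2.4)^2$ on each edge of $\partial$. Each link lies in boundedly many patches, and hence
$$\sum_vE_v+|\partial|\le C\,\Phi^0(x).\tag{7}$$

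For each $v\in\Lambda$ with $v_1=1$, add an anchor at $p_v-(2.4+h)e_n$. The constant $h\in(0,0.05)$ is chosen below. This anchor is linked only to $p_v$. Let $f_v$ be the squared residual of its link, so that $\Phi=\Phi^0+\sum f_v$. At $p_v-\tau$ we have $f_v=(9.6h)^2$.

*Conditioning.* If $v_1=1$ and patch $v$ is shifted, then $E_v+f_v\ge c_h$ for some $c_h>0$. A row of $\Lambda$ in direction $e_1$ that contains a shifted patch either starts with one or contains an edge of $\partial$. By (7), the number $N'$ of shifted patches is therefore at most $C_hs\,\Phi(x)$. Since $\sum_i\varphi_i\le C(\sum_vE_v+N')$, we get $\kappa(\mathbf 1)=O(s)$ for fixed $h$.

*Separation.* Join each ordered pair of points of $\Lambda$ by the path that corrects the coordinates in order. Each edge lies on at most $s^{n+1}$ of these paths. So the product of the sizes of the two label classes is at most $s^{n+1}|\partial|$. The smaller class thus has at most $2s|\partial|$ patches.

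Suppose that $\Phi(x)\le100h^2s^{n-1}$. By (7), all but $Ch^2s^n$ sensors lie within distance $1$ of the position given by the majority label. Here $C$ does not depend on $h$. Fix $h$ with $Ch^2\le1/4$.

Since $N\ge s^n$, every such $x$ has one of two types. Either at least $3N/4$ sensors are within distance $1$ of their true positions, or at least $3N/4$ are within distance $1$ of their shifted positions. Both conditions are closed. Profiles of different types differ in at least $N/2$ sensors.

*The equilibrium.* Apply a small generic perturbation as in Lemma 3, and call the new potential $\Phi'$. As the perturbation tends to zero, $\Phi'\to\Phi$ locally uniformly, and the sublevel sets stay uniformly bounded. We may therefore assume that the compact set
$$\{\Phi'\le95h^2s^{n-1}\}$$
lies in $\{\Phi\le100h^2s^{n-1}\}$. We may also assume that it contains the fully shifted profile, because $9.6^2<95$.

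Let $x^\circ$ minimize $\Phi'$ over the profiles of shifted type in this set. Any profile with smaller potential has the true type, so it differs from $x^\circ$ in at least $N/2$ sensors. Thus $x^\circ$ is an $m$-equilibrium for all $m<N/2$. It is not the true configuration. $\square$

## Appendix E: Proof of Theorem 3(iii)

Take an instance of planar monotone 1-in-3 SAT with a unique solution. In its incidence graph, replace each variable by a directed tree with one source and with *copy* nodes of one input and two outputs. The resulting planar graph has degree at most three. It has an orthogonal grid drawing of polynomial size, computable in polynomial time [23].

We replace its edges by wires and its copy and clause nodes by junctions. The radio range is $1$, and $\varepsilon>0$ is a small constant chosen last.

**Wires.** A wire follows a polygonal path $c_1,c_2,\dots$ with step lengths in $[0.9,0.95]$ and turns of at most $10^\circ$. Let $u_k$ be the unit vector from $c_k$ to $c_{k+1}$. Choose vectors $t_k$, with direction between $u_{k-1}$ and $u_k$, such that
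$$t_k^{\mathrm T}u_k=t_{k+1}^{\mathrm T}u_k=:\alpha_k>0 .$$
At the ends of a wire, $t_k$ points along it. We call $\alpha_k$ the *amplitude*. At a turn of $10^\circ$, the ratio $\alpha_k/\alpha_{k-1}$ can be any number in $[\cos10^\circ,1/\cos10^\circ]$. A zigzag of bounded length can therefore double the amplitude.

Give sensor $k$ two anchors at $c_k\pm0.9\nu_k$, where $\nu_k$ is a unit normal to $t_k$. Prescribe the squared length $0.81+\varepsilon^2\|t_k\|^2$ for both links. This confines the sensor to $c_k\pm\varepsilon t_k$.

Between consecutive sensors, prescribe the squared length
$$\|c_{k+1}-c_k\|^2+\varepsilon^2\|t_{k+1}-t_k\|^2 .$$
It is attained when their signs agree. Otherwise it is missed by $4\varepsilon\alpha_k\|c_{k+1}-c_k\|+O(\varepsilon^2)$. So a wire carries a single sign, and we read $+$ as true.

**Junctions.** A junction is a sensor $y$ near a point that we take as the origin. It is linked to the ends of three wires. These run straight, with step $0.9$, along unit vectors $g_1,g_2,g_3$ at angles of $120^\circ$. The end sensors lie at $(0.9+\varepsilon\lambda_k)g_k$, where $\lambda_k$ is plus or minus the amplitude.

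Suppose that the three prescribed lengths are $0.9+\varepsilon\beta_k+O(\varepsilon^2)$. Subtracting the squared distance equations shows that a solution $y$ is unique and is $O(\varepsilon)$. Hence
$$\varepsilon\beta_k=\varepsilon\lambda_k-y^{\mathrm T}g_k+O(\varepsilon^2).$$
Since $\sum g_k=0$ and there are finitely many states $\lambda$, a solution for small $\varepsilon$ requires
$$\textstyle\sum_k\lambda_k=\sum_k\beta_k.\tag{8}$$

- At a *copy*, wire 3 is the input and has amplitude 2, and the outputs have amplitude 1. Prescribe the squared lengths $0.81+3\varepsilon^2$, $0.81+3\varepsilon^2$ and $0.81$. By (8), only $\lambda=\pm(1,1,-2)$ is possible. These states are realized by $y=\mp2\varepsilon g_3$. Thus both outputs repeat the input.
- At a *clause*, the three inputs have amplitude 1, and true means $\lambda_k=-1$. Let all three lengths equal the circumradius of the end sensors in the state $(-1,1,1)$. By symmetry, each state with exactly one true input is realized. By (8), no other state is.

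**Layout.** The drawing has finitely many types of grid cell. Replace each type by a fixed square tile of large constant side. Wires cross the sides perpendicularly at their midpoints, with amplitude 1. Inside a tile, corners are rounded, the arms of a junction are bent to $120^\circ$, and the input of a copy passes through a doubling zigzag. Straight stretches of any sufficiently large length can be divided into admissible steps, so these pieces can be joined.

With large tiles, two sensors are more than $2$ apart unless they are within two steps on a wire, counting its junction, or are end sensors at one junction. In these exceptional cases:

- sensors that are not consecutive are more than $1.5$ apart;
- an anchor is more than $1.1$ from the sensors one or two steps from its own, since the angles at its own sensor are at least $80^\circ$ and $70^\circ$;
- an anchor of an end sensor is more than $1.3$ from the other two end sensors.

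For small $\varepsilon$, the links are therefore exactly the prescribed ones for every choice of signs, and $\Delta\le4$. The zeros of $\Phi$ correspond bijectively to the solutions of the instance. So there is a unique zero $x^\star$.

**Conditioning.** Take as patches each pair of consecutive wire sensors, and each junction with its three neighbors, together with their anchors. There are finitely many patches up to congruence. Each satisfies the hypotheses of Lemma 1.

Given $x$, choose a zero of each patch by that lemma. If these zeros agree on shared sensors, they form $x^\star$, and $\sum_i\varphi_i\le C\Phi(x)$. If they do not, then $\Phi(x)\ge c$, and
$$\sum_i\varphi_i\le C(\Phi(x)+N)\le C'N\Phi(x).$$
Thus $\kappa(\mathbf 1)=O(N)$.

**Reduction.** The graph, anchors and lengths can be computed to any precision without knowing the solution. Run the supposed algorithm on them, answering each request with half the permitted error.

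Within its polynomial time bound, the algorithm requests only polynomially many digits. By Lemma 3, the answers are also valid for some network within $\varepsilon/10$ of ours that satisfies Assumption 1 and has $\kappa(\mathbf 1)=O(N)$. An output of accuracy $\varepsilon_0=\varepsilon/2$ for that network reveals the sign of every wire, and hence the solution. By [21] and [22], NP = RP. $\square$
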